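\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Exact binomial confidence intervals for means\\ under degree-constrained dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study confidence intervals for the mean $\mu$ of outcomes in $[0,1]$ whose dependency graph is unknown but has degrees at most $d_1,\ldots,d_n$. Count unit $i$ as a fraction $1/(d_i+1)$ of a trial, and let $q$ be the total. We prove that the Clopper--Pearson interval for $q$ trials has at least nominal coverage, with no error term, once $q\mu(1-\mu)$ exceeds a constant that depends only on the level. The degrees and the marginal distributions are otherwise arbitrary. The guarantee survives intersection with a slightly widened Wald interval that uses observed edges. The underlying tail bound is attained by disjoint cliques. Under a common degree bound and a common mean we give explicit constants, and a bound that holds at every sample size.\\[1em]
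\textbf{Keywords} Clopper--Pearson interval, dependency graph, effective sample size, Stein's method
\end{abstract}

\section{Introduction}

Subjects in a network study often report how many links they have, while most of the links go unrecorded. If the network is a dependency graph for the outcomes \citep{baldi}, the reported degrees limit the possible dependence. \citet{acz16,acz18} obtained a confidence interval in this setting by maximizing a variance estimator over all graphs that agree with the data. Their main result gives the associated Wald interval at least nominal coverage in the limit, for bounded outcomes, bounded degrees and a nondegenerate variance. For a fixed sample, Berry--Esseen bounds \citep{chenshao,cai} control the error of a normal approximation but do not determine its sign. Exponential inequalities \citep{janson} guarantee coverage but lose a constant factor in width.

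More is known for independent outcomes. \citet{hoeffding} showed that binomial tails dominate those of Bernoulli sums with unequal means, and \citet{bentkus} bounded the tails of bounded sums by a constant multiple of a binomial tail. \citet{vlassis} proved the validity of a distribution-free test proposed by \citet{gaffke}. For dependent survey data, the interval of \citet{cp} is commonly evaluated at an effective sample size, as an approximation \citep{korn}. We know of no earlier result that makes this practice exact on general dependency graphs.

In this paper we show that the binomial distribution is exactly the worst case. Let $W=\sum_iX_i/(d_i+1)$, $q=\sum_i1/(d_i+1)$ and $\mu=\E[W]/q$, where $X_i\in[0,1]$. Theorem~\ref{thm:tail} gives
\[
\Pr(W\ge k)\le\Pr\{\mathrm{Binomial}(q,\mu)\ge k\}
\]
at every fixed tail level below $1/2$, provided that $q\mu(1-\mu)$ exceeds a constant depending only on that level. Theorem~\ref{thm:ci} turns this into a confidence interval. For outcomes with a common mean it implies the coverage theorem of \citet{acz16}, removes the conditions on the degrees and on the limiting variance, and replaces the limit by an exact inequality. It also covers unequal means. For a prevalence, our interval is shorter than their closed-form interval by the square root of the ratio of the harmonic to the arithmetic mean of the numbers $d_i+1$. We do not compute the threshold for $q\mu(1-\mu)$ in general. Proposition~\ref{prop:explicit} gives explicit results under a common degree bound and a common mean.

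\section{Setting}

Let $\G_S$ be a fixed simple graph on the sampled units $1,\ldots,n$. Write $N_i$ for the set consisting of $i$ and its neighbors.

\begin{definition}[Dependency graph]
$\G_S$ is a dependency graph for $X=(X_1,\ldots,X_n)$ if the subvectors indexed by two disjoint sets of units are independent whenever no edge joins the two sets.
\end{definition}

\begin{assumption}[Observed data]\label{ass}
The outcomes lie in $[0,1]$ and have dependency graph $\G_S$. The analyst sees $X$, fixed numbers $d_i\ge|N_i|-1$, and a possibly empty subgraph $\G_R$ of $\G_S$.
\end{assumption}

\begin{definition}[Admissible weights]
Nonrandom weights $\pi_i>0$ are admissible if $\rho_i=\pi_i|N_i|\le1$ for every $i$.
\end{definition}

Two admissible choices are the \emph{degree weights} $\pi_i=1/(d_i+1)$ and the \emph{equal weights} $\pi_i=1/(1+\max_jd_j)$. Assumption~\ref{ass} and admissibility are in force throughout. Put $p_i=\E[X_i]$ and
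\[
q=\sum_i\pi_i,\qquad W=\sum_i\pi_iX_i,\qquad \mu=\frac1q\sum_i\pi_ip_i,\qquad S=W-q\mu,\qquad \sigma^2=q\mu(1-\mu).
\]
Our target is $\mu$, which we assume lies in $(0,1)$. With equal weights it is $n^{-1}\sum_ip_i$, the target of \citet{acz16}. If the outcomes have a common mean, then $\mu$ is that mean for all weights. With degree weights, $q$ is the lower bound of \citet{caro} and \citet{wei} for the independence number.

\begin{definition}[Binomial tail]
For $0<w<q+1$, let $B(w)=B_{q,\mu}(w)=\Pr\{\mathrm{Beta}(w,q-w+1)\le\mu\}$. Set $B(0)=1$ and $B(q+1)=0$.
\end{definition}

The function $B$ is continuous and strictly decreasing. For integers $q$ and $w$ it equals $\Pr\{\mathrm{Binomial}(q,\mu)\ge w\}$. We write $Z$ for a standard normal variable, with density $\varphi$ and distribution function $\Phi$.

\section{Tail bounds}

We first measure how far the outcomes are from being Bernoulli variables copied across disjoint cliques. Operations on vectors are coordinatewise. Let $\ip xy=\sum_i\pi_ix_iy_i$, with norm $\|\cdot\|$, and define self-adjoint operators by $(Px)_i=\sum_{j\in N_i}\pi_jx_j$ and $Lx=x-Px$. Since $|\ip x{Px}|\le\sum_i|N_i|\pi_i^2x_i^2\le\|x\|^2$, the operator $P$ has norm at most one. Moreover
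\[
Q(x):=\ip x{Lx}=\sum_{\text{edges }\{i,j\}}(\pi_ix_i-\pi_jx_j)^2+\sum_i\pi_i(1-\rho_i)x_i^2 .
\]
Hence $\sqrt Q$ is a seminorm, and
\begin{equation}\label{eq:Q}
Q(x)\le2\|x\|^2,\qquad \|Lx\|^2\le2Q(x),\qquad \max\{Q(x^+),Q(x^-),Q(|x|)\}\le Q(x).
\end{equation}
Set $a_i=X_i-p_i$, $m_i=p_i-\mu$, $r_i=X_i(1-X_i)$, $\eta=La$ and $R=P|a|$.

\begin{definition}[Deficit]
The deficit is $\Delta=\ip\one r+Q(a)+\|m\|^2$. Write $\tau=\E[\Delta]$ and $\delta=\tau/\sigma^2$.
\end{definition}

Because $\E\ip a{Pa}=\var(W)$ and $\E[r_i+a_i^2]=p_i(1-p_i)$, we have
\[
\delta=1-\var(W)/\sigma^2\in[0,1].
\]
Each of $\|r\|^2$, $\|m\|^2$ and $\|\eta\|^2/2$ is at most $\Delta$. The variable
\[
t_i=W-X_i+\eta_i=W-p_i-(Pa)_i
\]
depends only on outcomes outside $N_i$, so it is independent of $X_i$.

We use the binomial Stein operator \citep[see][]{ehm} at real arguments. With $\nabla f(w)=f(w)-f(w-1)$, it is
\begin{equation}\label{eq:A}
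\begin{split}
\cA f(w)&=(1-\mu)wf(w-1)-\mu(q-w)f(w)\\
&=(w-q\mu)f(w-1)-\mu(q-w)\nabla f(w)\\
&=(w-q\mu)f(w)-(1-\mu)w\nabla f(w).
\end{split}
\end{equation}
Let $M(\theta)=1-\mu+\mu e^\theta$, and define
\[
J(t)=\int_0^\infty\frac{e^{\theta(t+1)}}{M(\theta)^{q+1}}\,d\theta\quad(t<q),\qquad
K(t)=\int_{-\infty}^0\frac{e^{\theta(t+1)}}{M(\theta)^{q+1}}\,d\theta\quad(t>-1).
\]
For every $j\ge0$, $J^{(j)}$ is positive and increasing, and $(-1)^jK^{(j)}$ is positive and decreasing. Applying $\cA$ to the integrand gives $\partial_\theta\{e^{\theta w}M(\theta)^{-q}\}$. This identity, and the substitution $\mu e^\theta/M(\theta)$ in the beta integral, yield
\begin{equation}\label{eq:JK}
\cA J(w)=-1\ \ (w<q),\qquad \cA K(w)=1\ \ (w>0),\qquad B(w)=\frac{K(w-1)}{J(w-1)+K(w-1)} .
\end{equation}

\subsection{General case}

The proof splits into two cases, as in the stability method of \citet{simonovits}. When $\delta$ is not small, a normal approximation suffices. When $\delta$ is small, we expand a bound for the tail probability around the binomial value and show that every error term is $o(\delta)$, however small $\delta$ may be.

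The first lemma is the usual local-dependence argument \citep[e.g.,][]{ross}, arranged to allow unequal degrees.

\begin{lemma}\label{lem:clt}
If $\sigma\to\infty$ and $\delta\to\delta_0$, then $S/\sigma\to_dN(0,1-\delta_0)$.
\end{lemma}
\begin{proof}
Let $h(x)=e^{\mathrm iux/\sigma}$, so that $|h''|=u^2/\sigma^2$. Since $a_i$ is independent of $S-(Pa)_i$, Taylor's formula gives
\[
\Big|\E[Sh(S)]-\sum_i\sum_{j\in N_i}\pi_i\pi_j\E[a_ia_jh'(S)]\Big|\le\frac{u^2}{2\sigma^2}\E\|R\|^2 .
\]
Deleting the terms indexed by $N_i\cup N_j$ changes $S$ by at most $R_i+R_j$ and makes it independent of $a_ia_j$. Thus
\[
|\cov(a_ia_j,h'(S))|\le\frac{u^2}{\sigma^2}\big\{\E[|a_ia_j|(R_i+R_j)]+\E|a_ia_j|\,\E[R_i+R_j]\big\}.
\]
Summed with weights $\pi_i\pi_j$ over $i$ and $j\in N_i$, these bounds total at most $4u^2\sigma^{-2}\E\|R\|^2$. Also $\E\|R\|^2\le\E\|a\|^2\le\sigma^2$. The characteristic function $\chi$ of $S/\sigma$ therefore satisfies $|\chi'(u)+(1-\delta)u\chi(u)|\le5u^2/\sigma$. Integrating gives $|\chi(u)-e^{-(1-\delta)u^2/2}|\le2|u|^3/\sigma$.
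\end{proof}

The next bounds are proportional to $\tau$ and do not involve the degrees.

\begin{lemma}\label{lem:deficit}
We have $\var(\Delta)\le270\tau$, and $|\cov(\Delta,h(S))|\le128\tau$ for every $1$-Lipschitz function $h$.
\end{lemma}
\begin{proof}
We write $\Delta-\|m\|^2$ as a sum of nonnegative terms, each a function of the outcomes on a set of one or two units, called its support. Unit $i$ contributes $\pi_ir_i+\pi_i(1-\rho_i)a_i^2\le2\pi_i$, with support $\{i\}$. For an edge $\{i,j\}$ labeled so that $\pi_i\le\pi_j$, put $x=|\pi_ia_i-\pi_ja_j|$ and $x_0=(\pi_j|a_j|-\pi_i)^+$. Then $0\le x-x_0\le2\pi_i$. The edge contributes $x_0^2\le\pi_j^2$, with support $\{j\}$, and
\[
x^2-x_0^2\le4\min(\pi_i,\pi_j)(\pi_i|a_i|+\pi_j|a_j|),
\]
with support $\{i,j\}$. Let $\lambda_i$ be the sum of the terms whose support contains $i$. By admissibility,
\[
\lambda_i\le\pi_i(7+4R_i),\qquad \sum_i\lambda_i\le2\Delta .
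\]
Since $R=|a|-L|a|$, \eqref{eq:Q} gives $\|(R-\one)^+\|^2\le2\Delta$. For $x\ge2$ we have $(7+4x)x\le30(x-1)^2$. Treating the units with $R_i\le2$ and $R_i>2$ separately, we obtain
\[
\sum_i\lambda_iR_i\le4\Delta+60\Delta=64\Delta .
\]
The same argument and Jensen's inequality give $\sum_i\E[\lambda_i]\E[R_i]\le64\tau$.

A term with support $e$ is independent of the sum obtained from $S$ by deleting the indices in $\bigcup_{i\in e}N_i$. The deletion changes $S$ by at most $\sum_{i\in e}R_i$. Hence
\[
|\cov(\Delta,h(S))|\le\sum_i\{\E[\lambda_iR_i]+\E[\lambda_i]\E[R_i]\}\le128\tau .
\]
Two terms are independent unless their supports meet or are joined by an edge. As all terms are nonnegative,
\[
\var(\Delta)\le\E\sum_i\sum_{j\in N_i}\lambda_i\lambda_j\le\E\sum_i|N_i|\lambda_i^2\le\E\sum_i\lambda_i(7+4R_i)\le270\tau.\qedhere
\]
\end{proof}

Suppose that $\sigma\ge1$, fix a threshold $k$, and let $\omega(t)=\sigma^{-1}+(1+|t-k|)^{-1}$. Call $\psi:\mathbb R\to\mathbb R$ \emph{regular} with constant $C$ if
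\[
|\psi(t)|\le C\quad\text{and}\quad|\psi(t')-\psi(t)|\le C\omega(t)|t'-t|\qquad\text{for all }t,t'.
\]
A shift by at most one preserves regularity, with constant $2C$, and so does an average of such shifts. We abbreviate $\omega(W)$ to $\omega$. In estimates involving a regular function, the constant in $O(\cdot)$ is nonrandom and depends only on $C$.

In each of the decompositions $a_i=a_i^+-a_i^-=(1-p_i)X_i-p_i(1-X_i)$, the first part lies in $[0,X_i]$ and the second in $[0,1-X_i]$. For regular $\psi$ it follows that
\begin{align}
a_i\psi(W-X_i)&=a_i^+\psi(W-1)-a_i^-\psi(W)+O(\omega r_i)\label{eq:round1}\\
&=(1-p_i)X_i\psi(W-1)-p_i(1-X_i)\psi(W)+O(\omega r_i).\label{eq:round2}
\end{align}
We now smooth the solution of the Stein equation without any loss in the level.

\begin{lemma}\label{lem:test}
Consider a sequence along which $\sigma\to\infty$ and $\gamma=B(k)\to1-\Phi(z)$, where $z\in\mathbb R$. Then $(k-q\mu)/\sigma\to z$, and eventually there are functions $f\in C^2(\mathbb R)$ such that:
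\begin{enumerate}
\item[(i)] $\cA f(w)\ge1\{w\ge k\}-\gamma$ for $0\le w\le q$;
\item[(ii)] $\sigma^2f'$ is regular, with a constant that is fixed along the sequence;
\item[(iii)] $\sigma^2f'(q\mu+\sigma x)$ converges, locally uniformly on $\{x\ne z\}$, to a function $g'(x)$ with $\E[g'(Z)]=z\varphi(z)/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Substitute $t=q\mu+\sigma x$ and $\theta=u/\sigma$ in $J$ and $K$. We have $q\ge4\sigma^2$ and $e^{-|\theta|}\le(\log M)''(\theta)/\{\mu(1-\mu)\}\le e^{|\theta|}$. The logarithm of the integrand therefore tends to $ux-u^2/2$ locally uniformly. It is concave in $u$, so for bounded $x$ it is eventually at most $C-|u|$. By dominated convergence,
\begin{equation}\label{eq:limit}
\sigma J(q\mu+\sigma x)\to\frac{\Phi(x)}{\varphi(x)},\qquad \sigma K(q\mu+\sigma x)\to\frac{1-\Phi(x)}{\varphi(x)},
\end{equation}
locally uniformly, together with two derivatives in $x$. Now \eqref{eq:JK} gives $(k-q\mu)/\sigma\to z$. In particular, $0<k<q$ eventually.

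The increasing function $f_0=\gamma J$ and the decreasing function $f_1=(1-\gamma)K$ agree at $k-1$. Fix a smooth nondecreasing function $s$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $f=f_0$ on $(-\infty,k-1]$, let $f=f_1$ on $[k,\infty)$, and in between let
\[
f(t)=f_0(t)+s(t-k+1)\{f_1(t)-f_0(t)\}.
\]
Then $f_1\le f\le f_0$ on $[k-1,k]$. If $0\le w<k$, then $f(w-1)=f_0(w-1)$ and $f(w)\le f_0(w)$, so $\cA f(w)\ge-\gamma$. If $k\le w\le q$, then $f(w-1)\ge f_1(w-1)$ and $f(w)=f_1(w)$, so $\cA f(w)\ge1-\gamma$. This proves (i).

By \eqref{eq:limit} and monotonicity, for $j=1,2$ the $j$th derivatives of $f_0$ on $(-\infty,k]$ and of $f_1$ on $[k-1,\infty)$ are $O(\sigma^{-j-1})$. Thus $f_1-f_0=O(\sigma^{-2})$ on $[k-1,k]$, and
\[
\sigma^2|f'|\le C,\qquad \sigma^2|f''|\le C(\sigma^{-1}+1_{[k-1,k]}).
\]
The segment from $t$ to $t'$ meets $[k-1,k]$ in a set of length at most $3|t'-t|/(1+|t-k|)$, which gives (ii).

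The convergence in (iii) follows from \eqref{eq:limit}, with $g=\{1-\Phi(z)\}\Phi/\varphi$ below $z$ and $g=\Phi(z)(1-\Phi)/\varphi$ above $z$. The function $g$ is continuous, and integration by parts gives
\[
\E[g'(Z)]=\E[Zg(Z)]=\{1-\Phi(z)\}\int_{-\infty}^zx\Phi(x)\,dx+\Phi(z)\int_z^\infty x\{1-\Phi(x)\}\,dx=\frac{z\varphi(z)}2.\qedhere
\]
\end{proof}

Unequal means enter through $T=\ip mX$, whose expectation is $\|m\|^2$. Although $T$ is linear in $m$, its covariance with a regular function of $W$ is controlled by the deficit.

\begin{lemma}\label{lem:means}
If $\psi$ is regular, then $\cov(T,\psi(W))=O(\E[\omega\Delta])$.
\end{lemma}
\begin{proof}
Replacing $X$ by $\one-X$, $k$ by $q-k$ and $\psi$ by $\psi(q-\cdot)$ leaves $T$, $\Delta$, $\omega$ and $\psi(W)$ unchanged. We may therefore assume that $\mu\le1/2$. Define
\[
u_i=a_i\psi(t_i+1),\qquad b_i=m_i(q-t_i-\mu)+T-(P(ma))_i .
\]
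Both $t_i$ and $b_i$ depend only on outcomes outside $N_i$, so $\E\ip ub=0$. Substituting for $t_i$ gives
\begin{equation}\label{eq:b}
b=\{(q-W)m+T\one\}+m^2-m\eta+L(ma).
\end{equation}
By regularity, \eqref{eq:round1} and \eqref{eq:round2}, the vector $u$ is within $O(\omega\sqrt\Delta)$ in norm of each of
\[
\tilde u=a^+\psi(W)-a^-\psi(W+1),\qquad \hat u=(\one-p)X\psi(W)-p(\one-X)\psi(W+1).
\]
Comparison with $\tilde u$ and \eqref{eq:Q} show that $Q(u)=O(\Delta)$. Since $Q(ma)\le2\|m\|^2$, we get $\ip u{L(ma)}=O(\Delta)$. The coordinates of $u$ are bounded, so also $\ip u{m^2-m\eta}=O(\Delta)$.

We have $T^2\le q\|m\|^2$, so the vector in braces in \eqref{eq:b} has norm at most $2q\|m\|$. In its inner product with $u$, replacing $u$ by $\hat u$ thus costs $O(q\omega\Delta)$. Using $\ip m\one=0$, we compute
\[
\begin{split}
\ip{\hat u}{(q-W)m+T\one}={}&\{q(1-\mu)T-(q-W)\|m\|^2\}\psi(W)\\
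&+\{T^2-(q-W)\ip{m^2}{\one-X}\}\{\psi(W+1)-\psi(W)\}.
\end{split}
\]
The last line is $O(q\omega\Delta)$. Since $q\omega\ge1$ and $q-W=q(1-\mu)-S$, it follows that
\[
\frac{\ip ub}{q(1-\mu)}=(T-\|m\|^2)\psi(W)+O\big(\omega\Delta+\|m\|^2|S|/q\big).
\]
Take expectations, and use $\E|S|/q\le\sigma/q\le\sigma^{-1}\le\omega$.
\end{proof}

\begin{theorem}\label{thm:tail}
For every $\gamma_0\in(0,1/4)$ there are positive constants $v_0$ and $c$, depending only on $\gamma_0$, with the following property. If $q\mu(1-\mu)\ge v_0$ and $\gamma_0\le B(k)\le1/2-\gamma_0$, then
\[
\Pr(W\ge k)\le B(k)-c\left\{1-\frac{\var(W)}{q\mu(1-\mu)}\right\}\le B(k).
\]
\end{theorem}
\begin{proof}
Suppose not. Then there is a sequence of graphs, weights, distributions and thresholds along which $\sigma\to\infty$, $c\to0$ and
\begin{equation}\label{eq:contra}
\Pr(W\ge k)>B(k)-c\delta .
\end{equation}
Passing to a subsequence, assume that $\delta\to\delta_0$ and $B(k)\to1-\Phi(z)$, with $z>0$. If $\delta_0>0$, Lemmas~\ref{lem:clt} and~\ref{lem:test} give $\Pr(W\ge k)\to\Pr(\sqrt{1-\delta_0}\,Z\ge z)<1-\Phi(z)$. This contradicts \eqref{eq:contra}, so $\delta_0=0$.

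Take $f$ from Lemma~\ref{lem:test}, and put $\kappa=\omega/\sigma^2$. By independence, $\E\sum_i\pi_ia_if(t_i)=0$. Taylor's formula and the regularity of $\sigma^2f'$ give
\begin{equation}\label{eq:taylor}
\sum_i\pi_ia_if(t_i)=\sum_i\pi_ia_if(W-X_i)+\sum_i\pi_i\eta_ia_if'(W-X_i)+O(\kappa\|\eta\|^2).
\end{equation}
On $[0,1]$, the function $x\mapsto(x-p_i)f(W-x)$ has second derivative $-2f'(W)+O(\kappa)$. Comparing it with its chord yields
\[
a_if(W-X_i)=(1-p_i)X_if(W-1)-p_i(1-X_i)f(W)+r_i\{f'(W)+O(\kappa)\}.
\]
The first sum on the right of \eqref{eq:taylor} is therefore
\[
\cA f(W)+T\nabla f(W)+\ip\one rf'(W)+O(\kappa\Delta).
\]
By \eqref{eq:round1}, the second sum is
\[
Q(a)f'(W)+\ip{a^+}{La}\{f'(W-1)-f'(W)\}+O(\kappa\|r\|\|\eta\|)=Q(a)f'(W)+O(\kappa\Delta),
\]
since $|\ip{a^+}{La}|\le Q(a)$ by \eqref{eq:Q}. The function $\sigma^2\nabla f$ is regular, and $\nabla f(W)=f'(W)+O(\kappa)$. Lemma~\ref{lem:means} thus gives $\E[T\nabla f(W)]=\|m\|^2\E[f'(W)]+O(\E[\kappa\Delta])$. Taking expectations in \eqref{eq:taylor} and using Lemma~\ref{lem:test}(i), we obtain
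\begin{equation}\label{eq:key}
\Pr(W\ge k)-B(k)\le\E[\cA f(W)]=-\E[\Delta f'(W)]+O(\E[\kappa\Delta]).
\end{equation}

If $\tau=0$, the right side vanishes, contrary to \eqref{eq:contra}. Otherwise consider the probability measure with density $\Delta/\tau$. By Lemma~\ref{lem:deficit}, passing to this measure changes the expectation of any $1$-Lipschitz function of $S/\sigma$ by at most $128/\sigma$. Hence $S/\sigma\to_dN(0,1)$ under this measure too. Under it, $\omega$ is bounded and tends to zero in probability, and by Lemma~\ref{lem:test} the mean of $\sigma^2f'(W)$ tends to $z\varphi(z)/2$. The right side of \eqref{eq:key} is therefore $-\delta\{z\varphi(z)/2+o(1)\}$. This contradicts \eqref{eq:contra}.
\end{proof}

\subsection{Explicit bounds under equal weights and a common mean}

With equal weights and a common mean, no Taylor expansion is needed. The use of monotone test functions below is related to the bounded size-bias method of \citet{arratia}.

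\begin{proposition}\label{prop:explicit}
Suppose that all $\pi_i$ are equal and all $p_i$ are equal. Let $q\mu<k\le q$ and $y=k-q\mu$.
\begin{enumerate}
\item[(a)] For every $n$, $\Pr(W\ge k)\le(1+\sigma^2/y^2)B(k)$.
\item[(b)] If $7\sigma/4+5\le y\le\sigma^2/9$, then $\Pr(W\ge k)\le B(k)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Here $t_i=W-U_i$, where $U_i=\pi_i\sum_{j\in N_i}X_j+(1-\rho_i)\mu$ lies in $[0,1]$. For Lipschitz $f$, the difference $\sum_i\pi_ia_if(t_i)-\cA f(W)$ equals
\[
\sum_i\pi_i\big[(1-\mu)X_i\{f(W-U_i)-f(W-1)\}+\mu(1-X_i)\{f(W)-f(W-U_i)\}\big].
\]
Since $U_i=X_i-\eta_i$, we have $\sum_i\pi_i\{(1-\mu)X_i(1-U_i)+\mu(1-X_i)U_i\}=\Delta$. Consequently
\begin{equation}\label{eq:mono}
\E[\cA f(W)]\le-\E\Big[\Delta\operatorname*{ess\,inf}_{[W-1,W]}f'\Big].
\end{equation}
In particular, $\E[\cA f(W)]\le0$ for nondecreasing $f$.

(a) Take $f(t)=J(\min\{t,k-1\})$. Then $\cA f\ge-1$ on $[0,k)$ and $\cA f\ge yJ(k-1)$ on $[k,q]$. Thus $\Pr(W\ge k)\le\{1+yJ(k-1)\}^{-1}$. By \eqref{eq:A} and \eqref{eq:JK},
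\[
(w-q\mu)K(w-1)+\mu(q-w)|\nabla K(w)|=1 .
\]
The second term is no larger at $w=k+1$ than at $w=k$. Hence $(y+1)K(k)\ge yK(k-1)$, which implies $|\nabla K(k)|\le K(k-1)/y$. Using the display at $w=k$ and $\mu(q-k)\le\sigma^2$, we get $(1+\sigma^2/y^2)yK(k-1)\ge1$. The claim follows because $J(k-1)=K(k-1)\{1-B(k)\}/B(k)$.

(b) Let $\gamma=B(k)$, and take $f=\gamma J$ below $k-1$ and $f=(1-\gamma)K$ above. The logarithmic derivative of $e^{\theta k}M(\theta)^{-q-1}$ is at least $y-1$ for $\theta<0$. Comparison with an exponential density gives $|K'(k-1)|\le K(k-1)/(y-1)$. So $f'\ge-\gamma J(k-1)/(y-1)$ wherever $f'$ exists.

The deficit is a sum of nonnegative terms, each a function of at most two outcomes $X_i,X_j$. Fix one term, and obtain $W'$ from $W$ by replacing the outcomes in $N_i\cup N_j$ by $\mu$. Then $W'$ is independent of the term, and $-2\mu\le W-W'\le2(1-\mu)$. Put $k'=k-3+2\mu$. If $W'\le k'$, the infimum in \eqref{eq:mono} is at least $\gamma J'(W'-1-2\mu)$. As in Lemma~\ref{lem:test}(i), $\cA f(w)\ge1\{w\ge k\}-\gamma$, so it suffices to prove
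\begin{equation}\label{eq:need}
\E[J'(W'-1-2\mu)1\{W'\le k'\}]\ge\frac{J(k-1)}{y-1}\Pr(W'>k').
\end{equation}

The modified outcomes satisfy the same assumptions as the original ones. Apply \eqref{eq:mono} to them, with the nondecreasing function $h$ given by $h(q\mu)=0$ and $h'(t)=J'(t-1-2\mu)1\{q\mu<t<k'-1\}$. This yields
\[
\E[(W'-q\mu)h(W'-1)]\le\E[\mu(q-W')\nabla h(W')].
\]
The right side is at most $\sigma^2$ times the left side of \eqref{eq:need}. The left side is at least $(y-3)\{J(k-5)-J(q\mu-1)\}\Pr(W'>k')$. Thus \eqref{eq:need} follows from
\begin{equation}\label{eq:need2}
(y-5)^2\{J(k-5)-J(q\mu-1)\}\ge\sigma^2J(k-1).
\end{equation}

Let $w=q\mu+v<q$ with $v\ge0$. The second form of \eqref{eq:A} gives $\sigma^2\nabla J(w)\ge1+vJ(q\mu-1)$. Summing over those of $w,w-1,\ldots$ that are at least $q\mu$, we find
\begin{equation}\label{eq:growth}
J(q\mu+v)\ge v/\sigma^2+\{1+v^2/(2\sigma^2)\}J(q\mu-1).
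\end{equation}
For $v>0$, the third form of \eqref{eq:A} now gives $\nabla J(w)/J(w)\le1/v+v/\sigma^2$. The hypothesis on $y$ forces $\sigma>18$ and $y>36$. For $w=k-1,\ldots,k-4$ this ratio is therefore at most $1/32+1/9<1/7$, and so $J(k-5)\ge(6/7)^4J(k-1)$. Finally, put $x=(y-5)/\sigma\ge7/4$. By \eqref{eq:growth}, the left side of \eqref{eq:need2} is at least
\[
\sigma^2\frac{x^4}{2+x^2}J(k-5)\ge\sigma^2(7/6)^4J(k-5)\ge\sigma^2J(k-1).\qedhere
\]
\end{proof}

\section{Clopper--Pearson-type confidence intervals}

Fix $\alpha\in(0,1)$, and put $z=\Phi^{-1}(1-\alpha/2)$ and $\hat\mu=W/q$. Let $\ell(w)$ be the $\alpha/2$ quantile of $\mathrm{Beta}(w,q-w+1)$, with $\ell(0)=0$ and $\ell(q+1)=1$. The Clopper--Pearson interval for $W$ successes in $q$ trials is
\[
I=[\ell(W),\,1-\ell(q-W)].
\]
It does not use $\G_R$, and it does not adapt to the variance of nonbinary outcomes. To use both sources of information, define
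\[
\widehat V^m=\max_{\A}\frac1{q^2}\sum_{i,j}(\mathbf I+\A)_{ij}\pi_i\pi_j(X_i-\hat\mu)(X_j-\hat\mu),\qquad
\widehat V'=\frac1{q^2}\sum_i(d_i+1)\pi_i^2(X_i-\hat\mu)^2 .
\]
The maximum is over adjacency matrices of graphs that contain $\G_R$ and have degrees at most $d_i$. With equal weights, $\widehat V^m$ is the maximal compatible estimator of \citet{acz16}. Estimators that inflate each unit by its own degree, like $\widehat V'$, are used by \citet{yuan}. For either choice of $\widehat V$, let $I_\epsilon$ be the interval
\[
\hat\mu\pm z\big\{\max(\widehat V,0)+\epsilon\hat\mu(1-\hat\mu)/q\big\}^{1/2}.
\]
The term $-c\delta$ in Theorem~\ref{thm:tail} allows us to intersect the two intervals without splitting $\alpha$ between them.

\begin{theorem}\label{thm:ci}
Let $\widehat V=\widehat V'$, or suppose that the outcomes have a common mean and let $\widehat V=\widehat V^m$. For every $\alpha\in(0,1)$ and $\epsilon\in(0,1]$ there is a constant $v_1$, depending only on $\alpha$ and $\epsilon$, such that
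\[
\Pr(\mu\in I)\ge\Pr(\mu\in I\cap I_\epsilon)\ge1-\alpha\qquad\text{whenever }q\mu(1-\mu)\ge v_1 .
\]
\end{theorem}
\begin{proof}
Let $x=X-\mu\one$ and $\Delta'=\Delta+2\sum_i\pi_i(1-\rho_i)m_ia_i$. The sum here has mean zero and variance at most $\|m\|^2$, because $P$ has norm at most one. By Lemma~\ref{lem:deficit}, $\E[\Delta']=\tau$ and $\var(\Delta')\le548\tau$. From $\|x\|^2=\sigma^2+(1-2\mu)S-\ip\one r$ we get
\[
\sum_i\pi_i\rho_ix_i^2\ge\sigma^2-\Delta'-|S|.
\]
Under a common mean, $\ip x{Px}=\|x\|^2-Q(a)$ satisfies the same bound. Both quadratic forms have norm at most one, so centering at $\hat\mu$ in place of $\mu$ changes them by at most $2\|x\||S|/\sqrt q+S^2/q\le3|S|$. After this change they are lower bounds for $q^2\widehat V'$ and $q^2\widehat V^m$, respectively. In both cases of the theorem, therefore,
\begin{equation}\label{eq:Vlower}
q^2\widehat V\ge\sigma^2-\Delta'-4|S|,\qquad q\hat\mu(1-\hat\mu)\ge\sigma^2-|S|.
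\end{equation}

Let $B(k)=\alpha/2$. Then $\ell(W)>\mu$ exactly when $W>k$, and $k-q\mu=\{z+o(1)\}\sigma$ by Lemma~\ref{lem:test}. Here and below, limits are as $\sigma\to\infty$, uniformly in everything but $\alpha$ and $\epsilon$. By Chebyshev's inequality, the event $F=\{\Delta'>\tau+\epsilon\sigma^2/4\}$ has probability $O(\delta/\sigma^2)$. Suppose that $F$ fails and that $\mu$ lies below the lower endpoint of $I$ or of $I_\epsilon$. Either $W>k$, or $0<S=O(\sigma)$ and we can use \eqref{eq:Vlower}. For large $\sigma$ it follows that
\begin{equation}\label{eq:reject}
S\ge\min\big\{k-q\mu,\ z\sigma(1-\delta+\epsilon/2)^{1/2}\big\}.
\end{equation}

If $\delta\le\epsilon/4$, the minimum is $k-q\mu$ for large $\sigma$. By Theorem~\ref{thm:tail}, the probability of $F$ or \eqref{eq:reject} is then at most $\alpha/2-c\delta+O(\delta/\sigma^2)\le\alpha/2$. If $\delta>\epsilon/4$, the minimum exceeds $z\sigma(1-\delta+\epsilon/8)^{1/2}$ for large $\sigma$. By Lemma~\ref{lem:clt}, the probability is then at most $1-\Phi(z\sqrt{1+\epsilon/8})+o(1)<\alpha/2$. The upper endpoints are handled by replacing $X$ with $\one-X$.
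\end{proof}

For outcomes with a common mean, Theorem~\ref{thm:ci} implies Corollary~3 of \citet{acz16}. Under their assumptions, an affine change puts the outcomes in $[0,1]$ with $\mu=1/2$, and constant weights give $\sigma^2\asymp\var(W)\asymp n$. By \eqref{eq:Vlower}, with probability tending to one $I_\epsilon$ is their Wald interval widened by a factor $1+O(\epsilon)$. Their result follows because $\alpha$ and $\epsilon$ are arbitrary.

The common mean is needed for $\widehat V^m$, although that corollary is stated without it. Let $\G_R=\G_S$ be a path with degrees $d_i$, and take independent Bernoulli outcomes with means alternating between $1/4$ and $3/4$. With equal weights, $n\widehat V^m\to1/8$ in probability while $n\var(\hat\mu)=3/16$, so the Wald interval undercovers. \citet{yap} studies this effect of unequal means more generally.

Proposition~\ref{prop:explicit}(a) gives a confidence set that needs no lower bound on $q\mu(1-\mu)$. For $\nu\in(0,1)$, let
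\[
\beta_\nu(w)=\Big\{1+\frac{q\nu(1-\nu)}{(w-q\nu)^2}\Big\}B_{q,\nu}(w)\quad\text{if }w>q\nu,
\]
and let $\beta_\nu(w)=\infty$ otherwise.

\begin{corollary}\label{cor:alln}
With equal weights and a common mean, the set
\[
\{\nu:\ \beta_\nu(W)>\alpha/2\ \text{ and }\ \beta_{1-\nu}(q-W)>\alpha/2\}
\]
contains $\mu$ with probability at least $1-\alpha$, for every $n$ and every degree bound.
\end{corollary}

This follows by applying the proposition to $X$ and $\one-X$, since $\beta_\mu$ is continuous and decreasing on $(q\mu,q]$.

We turn to optimality. Suppose that the units can be partitioned into blocks so that the block of unit $i$ has size $d_i+1$ and every observed edge lies within a block. With degree weights there are $q$ blocks. Let $\Pr_\nu$ be the law under which the blocks are independent and all units in a block share one Bernoulli$(\nu)$ outcome. Then $W$ is binomial, so Theorem~\ref{thm:tail} holds with equality at integer $k$. The classical arguments of \citet{buehler} and of Neyman and Pearson now apply.

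\begin{proposition}
Suppose that such a partition exists, and let $\ell'$ be any lower confidence limit with $\Pr_\nu(\ell'>\nu)\le\alpha/2$ for a given $\nu\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\ell'$ is a nondecreasing function of $W$, then $\ell'(j)>\nu$ implies $\ell(j)\ge\nu$ for $j=0,\ldots,q$.
\item[(b)] In general, $\Pr_\mu(\ell'>\nu)\le\Pr_\mu\{\ell(W+1)\ge\nu\}$ for all $\mu>\nu$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $j_0$ be the least integer with $B_{q,\nu}(j_0)\le\alpha/2$, so that $\ell(j)\ge\nu$ exactly when $j\ge j_0$. In (a), $\ell'(j)>\nu$ gives $\Pr_\nu(W\ge j)\le\alpha/2$, and hence $j\ge j_0$. For (b), $\{W\ge j_0-1\}$ is a likelihood ratio test of $\Pr_\nu$ against $\Pr_\mu$ with size above $\alpha/2$. It is therefore at least as powerful as $\{\ell'>\nu\}$.
\end{proof}

In this sense no valid lower limit, whatever use it makes of the data, gains more than one effective count at these laws. The same holds for upper limits.

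\section{Illustration: prevalence in a network study}

Consider binary outcomes with a fixed common prevalence $\mu$ and bounded degrees with average $\bar d$. To first order, $I$ has half-width $z\{\mu(1-\mu)/q\}^{1/2}$. The closed-form interval of \citet{acz16} has half-width $z\{\mu(1-\mu)(1+\bar d)/n\}^{1/2}$. With degree weights the ratio is
\[
\left\{\frac1n\sum_i(d_i+1)\cdot\frac1n\sum_i\frac1{d_i+1}\right\}^{-1/2}\le1,
\]
with equality only when all degrees agree. If half of the subjects report degree $1$ and half report degree $29$, the ratio is $(3.75/16)^{1/2}\approx0.48$.

Table~\ref{tab} compares the guarantees when all degrees agree and $\mu=1/2$. Janson's bound is then $\Pr(|S|\ge y)\le2\exp(-2y^2/q)$, which gives the multiplier $\sqrt{2\log40}$. The multiplier for Corollary~\ref{cor:alln} solves $(1+x^{-2})\{1-\Phi(x)\}=0.025$.

\begin{table}[ht]
\centering
\caption{Limiting half-widths at the 95\% level, in units of $\{\mu(1-\mu)/q\}^{1/2}$.}
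\label{tab}
\begin{tabular}{lcl}
Method & Half-width & Coverage of at least 95\%\\ \hline
\citet{acz16} & 1.96 & in the limit\\
\citet{janson} & 2.72 & for every $n$\\
Corollary~\ref{cor:alln} & 2.05 & for every $n$\\
Theorem~\ref{thm:ci} & 1.96 & whenever $q\mu(1-\mu)\ge v_1$
\end{tabular}
\end{table}

\section{Discussion}

For bounded outcomes, $\sum_i1/(d_i+1)$ is an effective sample size in an exact sense. Once the effective numbers of successes and failures are large enough, no dependency graph with the stated degrees produces a heavier tail at a given level than that many Bernoulli trials. Since $q\ge n/(1+\bar d)$, this condition is eventually met for any fixed $\mu$ whenever the average degree is $o(n)$, however large the maximum degree.

Two limitations remain. (i) The constants $v_0$ and $v_1$ are not computed, and for unequal weights or unequal means we make no claim below these thresholds. Under equal weights and a common mean, a normal approximation suggests that Proposition~\ref{prop:explicit}(b) covers the 95\% interval from about $q\mu(1-\mu)=600$; Corollary~\ref{cor:alln} applies at all sizes. We do not know whether $I$ itself is always valid at conventional levels. (ii) The optimality statement concerns binary outcomes and graph information that is compatible with disjoint cliques. In other cases $I\cap I_\epsilon$ can be shorter than $I$, and we do not claim that it is the shortest valid interval.

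\end{document}
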